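# Model Pattern Recovery for Strong Signals without Thresholding or Irrepresentability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under symmetric noise, least squares penalized by a polyhedral gauge recovers a model pattern with probability above 1/2 only under an irrepresentability-type condition. We show that this limitation belongs to the chosen penalty and not to polyhedral penalization. Under uniform uniqueness, adding a suitable polyhedral norm of the fitted values makes the estimator itself recover every accessible pattern of a sufficiently strong signal. For rational data, this norm depends only on the dimensions and the bit length, and it is given by a linear program of polynomial size. More generally, a finite family of model subspaces can be recovered with some polyhedral penalty if and only if the design is injective on their union. For rational data, the penalty has polynomial size whenever noiseless decoding takes polynomial time. Finally, one design with $2k$ rows and one penalty of polynomial size recover all patterns of dimension at most $k$, for all polyhedral gauges of a given bit length at once. The signal-to-noise ratio required in these results can be exponentially large.

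## 1 Introduction

We work with the linear regression model
$$Y=X\beta+\varepsilon,$$
with design $X\in\mathbb R^{n\times p}$, unknown coefficients $\beta\in\mathbb R^p$ and noise $\varepsilon\in\mathbb R^n$. A polyhedral gauge is a function $\mathrm{pen}(b)=\max\{u_0'b,\dots,u_l'b\}$ with $u_0=0$. The associated penalized estimators are the elements of
$$S_{X,\lambda\mathrm{pen}}(y):=\arg\min_{b\in\mathbb R^p}\ \tfrac12\|y-Xb\|_2^2+\lambda\,\mathrm{pen}(b),\qquad\lambda>0. \tag{1}$$
LASSO, SLOPE, the supremum norm estimator and generalized LASSO are all of this form.

### 1.1 Model pattern recovery by penalized and thresholded estimators

**Definition 1 (Model pattern).** Following Tardivel et al. (2021), the *model pattern* of $\beta$ is the subdifferential $\partial_{\mathrm{pen}}(\beta)$. Its *model subspace* is
$$T_\beta:=\{b:\ u'b\text{ takes the same value for all }u\in\partial_{\mathrm{pen}}(\beta)\}.$$
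We call $\dim T_\beta$ the dimension of the pattern. We write $\mathrm{gap}(\beta)$ for the Euclidean distance from $\beta$ to the set of points of $T_\beta$ having another pattern.

Linear forms $u_i$ that are inactive at $\beta$ stay inactive nearby, so $\mathrm{gap}(\beta)>0$. Also $\mathrm{gap}(t\beta)=t\,\mathrm{gap}(\beta)$ for $t>0$. For the $\ell_1$ norm, the pattern is the sign vector and the gap is the smallest non-null $|\beta_j|$.

Tardivel et al. (2021), continued in Graczyk et al. (2023), distinguish two conditions.

- The pattern of $\beta$ is *accessible* if some minimizer in (1) has this pattern for some $y$. Equivalently, $\mathrm{row}(X)$ meets $\partial_{\mathrm{pen}}(\beta)$, or $\beta$ minimizes pen on $\{b:Xb=X\beta\}$ (their Proposition 2).
- The *path condition* holds if one can take $y=X\beta$ for some $\lambda$. For LASSO this is the irrepresentability condition.

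If the path condition fails and the noise is symmetric, the pattern is recovered with probability at most 1/2, however strong the signal (their Theorem 2). Now assume *uniform uniqueness*, meaning that (1) is a singleton for every $y$. Then a thresholded estimator recovers the pattern of a strong signal exactly when it is accessible (their Theorem 3).

### 1.2 Model pattern recovery without thresholding

In these statements the gauge both defines the pattern and serves as the penalty. We keep the first role and ask what another polyhedral penalty $\mathrm{pen}^*$, fixed before $Y$ is observed, can recover with no post-processing. For strong signals the answers are as follows.

1. **Identifiability is the only obstruction.** Finitely many model subspaces can be recovered with some polyhedral norm if and only if $X$ is injective on their union (Theorem 1).
2. **Noiseless decoding is the only computational obstruction.** For rational data, any polynomial-time noiseless decoder yields such a norm of polynomial size (Theorem 2, the main result).
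3. **Accessibility suffices without thresholding.** Under uniform uniqueness, a penalty $N(Xb)+\eta\,\mathrm{pen}(b)$ recovers exactly the accessible patterns. One norm $N$ of polynomial size serves all rational designs and gauges of given dimensions and bit length (Theorem 3).
4. **The optimal number of observations is $2k$.** One explicit design and one norm of polynomial size recover all patterns of dimension at most $k$, for all rational gauges of a given bit length (Theorem 4 and Corollary 1).

These are results on what is possible, and we do not propose the penalties for practical use. The polynomials have large degree, and the required signal-to-noise ratio can be exponential. Proposition 1 and Remark 2 show that an exponential dependence cannot be avoided in our universal constructions.

### 1.3 Other results towards model pattern recovery

Irrepresentability conditions are studied by Zhao and Yu (2006), Wainwright (2009) and Vaiter et al. (2015). Known ways around them use thresholding (Tardivel and Bogdan, 2018), weights depending on the response (Zou, 2006), non-convex penalties (Loh and Wainwright, 2017) or preconditioning (Jia and Rohe, 2012). Hejný et al. (2024) repair the Fused LASSO for particular designs by reweighting it. Traonmilin et al. (2021) look for the best convex penalty for noiseless recovery, with criteria that do not depend on the design.

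Making all $k$-sparse vectors unique $\ell_1$ minimizers takes of order $k\log(p/k)$ observations (Foucart et al., 2010). Sign recovery by LASSO under a standard Gaussian design takes about $2k\log(p-k)$ (Wainwright, 2009). Prony's algebraic method needs $2k$, and Forbes and Shpilka (2011) use it with side information to recover low-rank matrices. Gamarnik et al. (2019) recover coefficients from discrete sets by lattice reduction. In Theorem 4 the signal is an arbitrary point of an unknown rational subspace.

Our proofs draw on several earlier ideas.

- A non-polyhedral version of Lemma 1 follows from the bound of Güntürk and Thao (2019) on the length of trajectories of projections.
- Lemma 2 is modelled on the canonical filtration of a lattice (Grayson, 1984). The peeling in Section 5.3 is inspired by Frank and Tardos (1987).
- Lemma 3 uses the reflection technique of Ben-Tal and Nemirovski (2001), Kaibel and Pashkovich (2011) and Bogomolov et al. (2015).
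- Piecewise affine maps are represented by linear programs in Hempel et al. (2013). Hrubeš (2020) hides a computation in a small perturbation of a monotone one. Differences of small linear programs are studied by Hertrich and Loho (2024), Black et al. (2026) and in arXiv:2612.21167.

The difficulty specific to (1) is that the convex function in which a computation is hidden also acts on the fitted values, and it must not push them out of the model.

### 1.4 Notations

- $\|\cdot\|$ is the Euclidean or operator norm, and $\|Z\|_\infty$ is the largest absolute entry of $Z$. The orthogonal projection onto $V$ is $P_V$, and $[p]=\{1,\dots,p\}$.
- A *$B$-bit* rational has numerator and denominator at most $2^B$ in absolute value. A *$B$-bit subspace* is defined by linear equations with such coefficients. A *$B$-bit gauge* has vectors $u_i$ with such entries, their number being unrestricted.
- An *LP description* of a real-valued function is a representation $g(x)=\min_v\{d'v:Av\ge Ex\}$ with rational data. Its *size* is its total bit length. An LP description of the penalty turns (1) into a convex quadratic program.
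- A positive number is *moderate* if the absolute value of its logarithm is bounded by a polynomial in $n,p,B$. Polynomials are uniform over the class of instances considered.

## 2 Necessary and sufficient condition for model recovery by penalized estimators

Let $\mathcal T$ be a finite family of subspaces of $\mathbb R^p$ and let $\Sigma$ be their union. When $X$ is injective on $T$, let $\Pi_Tb$ be the least squares refit of $b$ in $T$, defined by $\Pi_Tb\in T$ and $X\Pi_Tb=P_{XT}Xb$.

**Definition 2 (Adapted norm).** Let $X$ be injective on each $T\in\mathcal T$. A norm $\mathrm{pen}^*\le\|\cdot\|$ is *adapted* to $(X,\mathcal T)$, with constant $c_*\in(0,1]$, if
$$\mathrm{pen}^*(b)\ \ge\ \mathrm{pen}^*(\Pi_Tb)+c_*\|b-\Pi_Tb\|\qquad\text{for all }b\in\mathbb R^p,\ T\in\mathcal T. \tag{2}$$

In words, refitting a vector in a model that does not contain it lowers the penalty at a linear rate.

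**Theorem 1 (Necessary and sufficient condition for model recovery).** *For any $X\in\mathbb R^{n\times p}$ and any finite family $\mathcal T$, the following are equivalent.*

*i) $X$ is injective on $\Sigma$.*

*ii) Some polyhedral norm is adapted to $(X,\mathcal T)$.*

*iii) There are a polyhedral norm $\mathrm{pen}^*$ and $c,C>0$ such that, whenever $\beta\in T\in\mathcal T$ and $\|\varepsilon\|\le c\lambda$, every $\hat\beta\in S_{X,\lambda\mathrm{pen}^*}(X\beta+\varepsilon)$ satisfies*
$$\hat\beta\in T\quad\text{and}\quad\|\hat\beta-\beta\|\le C\lambda.$$

*Every adapted norm satisfies iii).*

The conclusion $\hat\beta\in T$ needs no assumption on the size of $\beta$. If $T=T_\beta$ and $\mathrm{gap}(\beta)>C\lambda$, then $\hat\beta$ has exactly the pattern of $\beta$.

The family $\mathcal T$ usually has exponentially many members, so Theorem 1 says nothing about computation. Call *decoder* an algorithm which, given a rational $u\in X\Sigma$, returns its preimage in $\Sigma$.

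**Theorem 2 (Adapted norms of polynomial size).** *Let $X$ have $B$-bit entries, let $\mathcal T$ consist of $B$-bit subspaces, and let $X$ be injective on $\Sigma$. Suppose that a decoder runs in time polynomial in $n,p,B$ and the bit length of $u$. Then an LP description of an adapted norm can be constructed in time polynomial in $n,p,B$, and the constants $c_*,c,C$ are moderate.*

The converse also holds. By (2), each $\beta\in\Sigma$ is the unique minimizer of an adapted norm on $\{b:Xb=X\beta\}$. An LP description of polynomial size therefore gives a polynomial-time decoder.

For $X=I_n$ the identity map is a decoder. Thus *a single norm of polynomial size decreases, as in (2), under the orthogonal projections onto all $B$-bit subspaces of $\mathbb R^n$.* Its constant must be exponentially small.

**Proposition 1.** *If $X=I_n$ and $\mathcal T$ contains $m\ge1$ distinct hyperplanes, then every adapted norm has $c_*\le n/m$.*

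## 3 Recovery of all accessible model patterns

**Theorem 3 (Accessibility is necessary and sufficient without thresholding).** *Let* pen *be a polyhedral gauge, and suppose that uniform uniqueness holds for $X$ and* pen*. There are a polyhedral norm $N$ on $\mathbb R^n$ and $\eta,c,C>0$ such that, for*
$$\mathrm{pen}^*(b):=N(Xb)+\eta\,\mathrm{pen}(b),$$
*the set $S_{X,\lambda\mathrm{pen}^*}(X\beta+\varepsilon)$ is always a singleton $\{\hat\beta\}$, and the following hold.*

**Necessary condition:** *The pattern $\partial_{\mathrm{pen}}(\hat\beta)$ is accessible with respect to $X$ and* pen*.*

**Sufficient condition:** *If the pattern of $\beta$ is accessible, $\|\varepsilon\|\le c\lambda$ and $\mathrm{gap}(\beta)>C\lambda$, then $\partial_{\mathrm{pen}}(\hat\beta)=\partial_{\mathrm{pen}}(\beta)$.*

**Polynomial size:** *If $X$ has $B$-bit entries and* pen *is a $B$-bit gauge, then $N,\eta,c,C$ can be chosen to depend only on $n,p,B$. The constants are then moderate, and an LP description of $N$ can be constructed in polynomial time.*

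In particular, let $Y=X(t\beta)+\varepsilon$ and $\lambda=\sqrt t$. For any noise distribution, an accessible pattern is recovered with probability tending to 1 as $t\to\infty$. The penalties of LASSO, SLOPE and generalized LASSO have small LP descriptions. For these penalties and rational data, $\hat\beta$ solves one quadratic program of polynomial size.

**Example 1.** Tardivel et al. (2021) consider
$$X=\begin{pmatrix}5/6&1&0\\1/3&0&1\end{pmatrix},\qquad\beta=(\beta_1,0,0)',\quad\beta_1>0.$$
The sign of $\beta$ is accessible but violates the irrepresentability condition. The proper non-null subspaces $XT$ are the three lines spanned by the columns $X_j$. Take for $N$ a multiple of the norm whose unit ball is the hexagon with vertices $\pm X_j/\|X_j\|$. The tangent to the circle at a vertex meets the hexagon only there, which gives (2) for the three lines. Hence $N(Xb)+\eta\|b\|_1$, with $\eta$ small, recovers $\mathrm{sign}(\beta)$ under the conditions of Theorem 3.

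**Remark 1.** There is no conflict with the bound 1/2 of Section 1.1, because the penalty has changed. Outside finitely many proper subspaces of $T_\beta$, the map $\partial_{\mathrm{pen}^*}$ is locally constant on $T_\beta$. So almost every vector of an accessible pattern satisfies the path condition with respect to $\mathrm{pen}^*$.

## 4 Model pattern recovery from $2k$ observations

Theorem 2 reduces model recovery to noiseless decoding. The next result gives one decoder for all rational models of given dimension and bit length.

**Theorem 4 (A universal design).** *Let $2k\le p$ and let $\mathcal T$ be the family of all $B$-bit subspaces of $\mathbb R^p$ of dimension at most $k$. There is an integer $M$, computable in time polynomial in $p$ and $B$, such that*
$$X=\big(j^{\,i-1}M^{-j}\big)_{i\in[2k],\,j\in[p]}$$
*is injective on $\Sigma$ and has a polynomial-time decoder.*

**Corollary 1.** *Let $2k\le p$. In time polynomial in $p$ and $B$, one can construct $X\in\mathbb Q^{2k\times p}$, an LP description of a norm $\mathrm{pen}^*$, and moderate $c,C$ with the following property. For every $B$-bit gauge* pen *and every $\beta$ with $\dim T_\beta\le k$, if $\|\varepsilon\|\le c\lambda$ and $\mathrm{gap}(\beta)>C\lambda$, then*
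$$\partial_{\mathrm{pen}}(\hat\beta)=\partial_{\mathrm{pen}}(\beta)\qquad\text{for all }\hat\beta\in S_{X,\lambda\mathrm{pen}^*}(X\beta+\varepsilon).$$
*No estimator has this property with fewer than $2k$ observations.*

For strong signals, the same quadratic program thus recovers:

- sign vectors with at most $k$ non-null components;
- SLOPE models with at most $k$ non-null clusters;
- supremum norm patterns with at most $k-1$ non-maximal components;
- at most $k-1$ jumps, or at most $k-2$ knots, with their directions.

**Remark 2.** The $2^p$ vectors of $\{-1,1\}^p$ have distinct supremum norm patterns of dimension 1. By a volume argument, two of their images in $\mathbb R^{2k}$ are within $4\sqrt p\,\|X\|\,2^{-p/(2k)}$ of each other. In the setting of Corollary 1, every design and every estimator therefore need a signal-to-noise ratio exponential in $p/k$.

## 5 Appendix

### 5.1 Facts about lattices and linear programs

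Consider a Euclidean lattice of rank $d$ with norm $|\cdot|$ and successive minima $\lambda_1\le\dots\le\lambda_d$.

**(F1)** By Hadamard's inequality and Minkowski's second theorem, $\det\le\lambda_1\cdots\lambda_d\le d^{d/2}\det$.

**(F2)** For a rational quadratic form, one can compute in polynomial time a reduced basis $a_1,\dots,a_d$ (Lenstra et al., 1982). It satisfies $|a_i|\le2^{(d-1)/2}\lambda_j$ for $i\le j$, and $\prod|a_i|\le2^{d^2/4}\det$. By Cramer's rule, any $v=\sum c_ia_i$ then has $|c_i||a_i|\le2^{d^2/4}|v|$.

**(F3)** Let $A$ be an integer matrix with $p$ columns and all minors at most $\Delta\ge1$ in absolute value. If $Az\le d$ is solvable and $z_0$ violates each inequality by at most $v$, then some solution has $\|z-z_0\|_\infty\le p\Delta v$ (Schrijver, 1986, Theorem 10.5).

LP descriptions are preserved, with additive growth in size, by sums, maxima, linear substitutions and partial minimization. By duality, the support function of a non-empty polytope given as the projection of a small linear system has a small LP description.

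### 5.2 Proof of Theorem 1

**Lemma 1.** *For every finite family $\mathcal W$ of subspaces of a Euclidean space $E$, there are a polyhedral norm $N$ and $c>0$ such that*
$$N(x)\ge N(P_Wx)+c\,\mathrm{dist}(x,W)\qquad\text{for all }x\in E,\ W\in\mathcal W. \tag{3}$$

*Proof.* We use induction on $\dim E$, the case of dimension 0 being trivial. Enlarge $\mathcal W$ so that it contains $\{0\}$ and $E$ and is closed under intersection. For each non-null $V\in\mathcal W$, apply the induction hypothesis in $V^\perp$ to the spaces $W\cap V^\perp$ with $W\supset V$, and compose with $P_{V^\perp}$. This gives polyhedral seminorms $N_V$ satisfying (3) for all $W\supset V$, with a common constant $c'$.

The projection $P_V$ strictly contracts $W\cap(V\cap W)^\perp$. So there is $a\in(0,1)$ with
$$\|P_Vu\|^2\le a\|u\|^2+(1-a)\|P_{V\cap W}u\|^2\qquad(V,W\in\mathcal W,\ u\in W).$$
Put $t=(1-a)/2$ and $m(u)=\max_{V\ne\{0\}}\|P_Vu\|^2/(1-t^{\dim V})$, so that $m(u)\ge\|u\|^2$. If $u\in W$, $V\not\subset W$ and $j=\dim V$, then
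$$\|P_Vu\|^2\le\big(a+(1-a)(1-t^{j-1})\big)m(u)=(1-2t^j)\,m(u).$$
Such a $V$ therefore misses the maximum by a fixed factor. Define
$$N(x)=\max_{V\neq\{0\}}\Big\{\frac{\varphi(P_Vx)}{\sqrt{1-t^{\dim V}}}+\eta N_V(x)\Big\},$$
where $\varphi\ge\|\cdot\|$ is a polyhedral norm. If $\varphi$ is close enough to $\|\cdot\|$ and $\eta>0$ is small, then at every non-null $u\in W$ this maximum is attained by some $V\subset W$.

Let $u=P_Wx\ne0$ and take this $V$. Since $P_Vx=P_Vu$, its term alone gives $N(x)\ge N(u)+\eta c'\,\mathrm{dist}(x,W)$. If $P_Wx=0$, then $N(x)\ge\|x\|=\mathrm{dist}(x,W)$. ∎

*Proof of Theorem 1.* i) ⇒ ii). Apply Lemma 1 to the spaces $XT$. Choose $K$ with $K\|b\|_1\ge N(Xb)+c\|b\|_1$ for all $b$, and define the polyhedral norm
$$\mathrm{pen}^*(b)=\min\Big\{K\|b_0\|_1+\sum_{U\in\mathcal T}N(Xb_U):\ b=b_0+\sum_Ub_U,\ b_U\in U\Big\}.$$
Take an optimal decomposition of $b$ and let $W=XT$. By (3),
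$$\mathrm{pen}^*(\Pi_Tb)\le N(P_WXb)\le\mathrm{pen}^*(b)-c\Big(\|b_0\|_1+\sum_U\|X(b_U-\Pi_Tb_U)\|\Big).$$
By i), $X$ is injective on each $U+T$. So the bracket is at least a constant times $\|b-\Pi_Tb\|$. Rescaling gives (2).

ii) ⇒ iii). Let $e=\hat\beta-\Pi_T\hat\beta$, so that $Xe\perp XT$. Replacing $\hat\beta$ by $\Pi_T\hat\beta$ changes the criterion in (1) by at most
$$\varepsilon'Xe-\tfrac12\|Xe\|^2-\lambda c_*\|e\|.$$
If $\|X'\varepsilon\|<\lambda c_*$, minimality forces $e=0$. Next, $X'X(\hat\beta-\beta)=X'\varepsilon-\lambda g$ for a subgradient $g$ with $\|g\|\le1$. Hence $\|X(\hat\beta-\beta)\|^2\le2\lambda\|\hat\beta-\beta\|$, and injectivity on $T$ gives iii).

iii) ⇒ i). If $\beta,\gamma\in\Sigma$ have the same image, take $\varepsilon=0$. Then $\|\beta-\gamma\|\le2C\lambda$ for every $\lambda>0$. ∎

### 5.3 Proof of Theorem 2

Rescale $X$ so that $\|X\|\le1$, which does not change $\Pi_T$. Cramer's rule gives moderate integers $H,D\ge1$, depending only on $n,p,B$, such that for all $T\in\mathcal T$:

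- $(XT)^\perp$ is spanned by integer vectors of norm at most $H$;
- $\|h\|_1\le D\|Xh\|$ for all $h\in T$.

By the proof of ii) ⇒ iii), it suffices to obtain (2) with $c_*$ moderate.

The proof has three parts. We first attach to each $r\in\mathbb R^n$ a chain of nearby rational subspaces, all contained in every $XT$ that passes close to $r$. We then make this chain available to a linear program, at the cost of adding an almost Euclidean norm. Finally, the penalty peels off from $b$ pieces lying over these subspaces.

#### 5.3.1 Relevant subspaces

Put $K=2n^n$, $g_i=H(2^{n+3}K^2)^i$, $\Gamma_j=g_1\cdots g_j$ with $\Gamma_0=1$, and $\tau=1/(100n\Gamma_n)$. For a rational subspace $V\subset\mathbb R^n$ of codimension $j$ and a unit vector $x$, set
$$\Lambda_V=\mathbb Z^n\cap V^\perp,\qquad\omega_V=\frac{\tau\,\Gamma_j}{\det\Lambda_V}\le\frac1{100n},\qquad\sigma_V=\omega_V^2-\mathrm{dist}(x,V)^2.$$
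The null lattice has determinant 1, so $\sigma_{\mathbb R^n}=\tau^2$. Let $\mathcal V$ be the finite family of those $V$ with $\det\Lambda_V\le2\Gamma_n$. Outside $\mathcal V$ we have $\sigma_V<\tau^2/4$, so $\sigma=\max_V\sigma_V\ge\tau^2$ exists.

Call $V$ *relevant* at $x$, and at the positive multiples of $x$, if $\sigma_V\ge\sigma/2$. A relevant $V$ belongs to $\mathcal V$ and satisfies $\mathrm{dist}(x,V)\le1/(100n)$.

**Lemma 2.** *Let $x$ be a unit vector.*

*i) The subspaces relevant at $x$ form a chain.*

*ii) If $T\in\mathcal T$ and $\mathrm{dist}(x,XT)\le\tau$, they are all contained in $XT$.*

*iii) From any rational $q$ with $\|q-x\|\le\tau/2$, one can compute in polynomial time a list of members of $\mathcal V$ containing them all.*

*Proof.* Let $\rho=\sqrt\sigma$ and give $\mathbb Z^n$ the norm $|a|^2=\|a\|^2+(a'x)^2/\rho^2$, with successive minima $\lambda_i$. For this norm the determinant of $\Lambda_V$ is $\det_\rho\Lambda_V=\det\Lambda_V\,(1+\mathrm{dist}(x,V)^2/\rho^2)^{1/2}$. Therefore
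$$\Big(\frac{\det_\rho\Lambda_V}{\Gamma_j}\Big)^2=\frac{\tau^2}{\rho^2}\cdot\frac{\rho^2+\mathrm{dist}(x,V)^2}{\omega_V^2}.$$
The last fraction is at least 1 for every $V$, and at most 2 for relevant $V$.

Let $V$ be relevant, of codimension $j<n$, and let $m_i\ge\lambda_i$ be the successive minima of $\Lambda_V$. Compare $\Lambda_V$ with the lattice of integer points in the span of independent vectors attaining $\lambda_1,\dots,\lambda_{j'}$. By (F1),
$$\prod_{i\le j}\frac{m_i}{g_i}\le K\prod_{i\le j'}\frac{\lambda_i}{g_i}\qquad(0\le j'\le n).$$
Taking $j'=j-1$ (when $j\ge1$) and $j'=j+1$ gives
$$m_j\le Kg_j,\qquad\lambda_{j+1}\ge g_{j+1}/K=2^{n+3}Kg_j.$$
The integer vectors shorter than $\lambda_{j+1}$ span a space of dimension at most $j$, and they include $j$ independent vectors of $\Lambda_V$. Hence
$$V^\perp=\mathrm{span}\{a\in\mathbb Z^n:\ |a|<\lambda_{j+1}\}. \tag{4}$$
This proves i).

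In ii), an integer vector $a\perp XT$ with $\|a\|\le H$ has $|a'x|\le H\tau\le H\rho$. So $|a|\le2H<\lambda_{j+1}$, and $a\in V^\perp$ by (4).

For iii), try all powers of two $\tilde\rho\in[\tau,1]$, and reduce $\mathbb Z^n$ for the norm defined by $q,\tilde\rho$ in place of $x,\rho$. When $\rho\le\tilde\rho<2\rho$, this norm lies between $|\cdot|/4$ and $2|\cdot|$. By (F2), the first $j$ basis vectors then satisfy $|a_i|\le8\cdot2^{(n-1)/2}m_j<\lambda_{j+1}$, so they span $V^\perp$. List the orthogonal complements of all initial segments of these bases, and keep those in $\mathcal V$. ∎

#### 5.3.2 A linear program for the relevant subspaces

**Lemma 3.** *Let $S\subset\mathbb R$ meet $[-1,1]$ and be a union of $2^a$ disjoint, equally spaced closed intervals of equal length. Let $i\in[n]$ and $\delta\in(0,1)$, all data being rational. There is a function $\psi$ such that, for all unit vectors $x$,*
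$$\psi(x)\le1+\delta-\mathrm{dist}(x_i,S)^2/4,\qquad\text{and}\qquad\psi(x)\ge1\ \text{ if }x_i\in S.$$
*It has an LP description that can be constructed in time polynomial in $n$, $a$ and the bit length of the data.*

*Proof.* For a finite set $S'$, let $Q(S')=\mathrm{conv}\{(t,t^2):t\in S'\}$. If $m\ge\max S'$, then
$$Q\big(S'\cup(2m-S')\big)=\{(t,y)+s(1,2m):\ (t,y)\in Q(S'),\ 0\le s\le2(m-t)\}.$$
Indeed, the right side is convex, and it is the union of the segments joining the points of $Q(S')$ to their images under an affine map onto $Q(2m-S')$.

Put $2^b$ equally spaced points, including the endpoints, in each interval of $S$. This set arises from one point by $a+b$ such doublings, so its polygon $Q_S$ is the projection of a system with $O(a+b)$ constraints. For $(t,y)\in Q_S$, the number $y-t^2$ is the variance of a distribution on $S$ with mean $t$. Hence $y\ge t^2+\mathrm{dist}(t,S)^2$. Choose $b$ so that each $t\in S$ has some $(t,y)\in Q_S$ with $y\le t^2+\delta/n$.

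Let $\psi$ be the support function of the set of $w\in\mathbb R^n$ for which some $y$ satisfies
$$(w_i,y_i)\in Q_S,\qquad(w_l,y_l)\in Q_{[-1,1]}\ \ (l\ne i),\qquad\textstyle\sum_ly_l\le1+\delta.$$
This set contains every unit $x$ with $x_i\in S$. For any of its points $w$ and any unit $x$,
$$2w'x=1+\|w\|^2-\|w-x\|^2\le2+\delta-\mathrm{dist}(w_i,S)^2-(w_i-x_i)^2\le2+\delta-\tfrac12\mathrm{dist}(x_i,S)^2.\qquad∎$$

With $S=[-1,1]$, Lemma 3 gives $\varphi$ with $\|r\|\le\varphi(r)\le(1+\tau^2/100)\|r\|$. To each $V\in\mathcal V$ we now attach two objects, computable in polynomial time and depending only on $V$.

The first is $s_V(r)=\varphi(\gamma_VP_Vr)\le2\|r\|$, where $1\le\gamma_V\sqrt{1-\omega_V^2}\le1+\tau^2/100$. As $(\det\Lambda_V)^2P_V$ is an integer matrix, we can choose the $\gamma_V$ so that all matrices $\gamma_VP_V$ have the same moderate power of two as a denominator. For a unit vector $x$ we have $\|P_Vx\|^2/(1-\omega_V^2)=1+\sigma_V/(1-\omega_V^2)$. This is at least $1+\sigma$ for some $V$, and at most $1+0.51\sigma$ if $V$ is not relevant. Therefore
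$$s_V(r)\le\max_{U\in\mathcal V}s_U(r)-\tau^2\|r\|/5\qquad\text{if $V$ is not relevant at }r\neq0. \tag{5}$$

For the second, run the decoder on each column of $P_V$, taking the output 0 if it returns no vector within its time bound. Let $L_V\in\mathbb Q^{p\times n}$ collect the outputs, and let $A_V$ be $I_p-L_VX$ multiplied by its least common denominator. If $V\subset XT$, then $L_V$ has range in $T$ and $XL_V=P_V$. Thus
$$V\subset XT\quad\Longrightarrow\quad\ker A_V=\{h\in T:\ Xh\in V\}. \tag{6}$$

Put $\kappa=1/(100nD)$ and $R=2^{n+2}/\kappa$. Choose a moderate $\nu\le1$ such that $\nu\|A_VZ\|_\infty\le\tau^2\|Z\|_\infty/(40R)$ for all $V\in\mathcal V$ and $Z\in\mathbb R^{p\times n}$. Define
$$F(r,Z)=\max_{V\in\mathcal V}\big\{s_V(r)+\nu\|A_VZ\|_\infty\big\}.$$
This function is 2-Lipschitz in $r$, and it does not increase when a column of $Z$ is set to 0. By (5),
$$\text{if $r\neq0$ and }\|Z\|_\infty\le4R\|r\|,\text{ only subspaces relevant at $r$ attain }F(r,Z). \tag{7}$$

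In the next lemma it is essential that $\mu$ does not depend on $\delta$.

**Lemma 4.** *There is a moderate $\mu\le\tau^2/100$ with the following property. For every power of two $\delta\le\mu$, one can construct, in time polynomial in $n,p,B,\log(1/\delta)$, LP descriptions of functions $\Psi$ and $\hat G$ such that*
$$\|r\|\le\Psi(r)\le(1+\delta)\|r\|,\qquad\hat G(r,Z)\ \ge\ G(r,Z):=\Psi(r)+\mu F(r,Z),$$
*with $\hat G=G$ whenever $\|Z\|_\infty\le R\|r\|$.*

*Proof.* All functions below are positively homogeneous. Until the last paragraph, let $\|r\|=1$ and $\|Z\|_\infty\le4R$.

*Rounding.* Fix a moderate power of two $\xi\le\tau/(2n)$. For each shift $j\in\{0,\dots,n\}$, put
$$k_i=\lfloor(r_i+2)/\xi+j/(n+1)\rfloor\in[0,4/\xi),\qquad q_i=\xi k_i-2.$$
Then $\|q-r\|\le\tau/2$. Call the shift *clean* if every $r_i$ is at distance at least $\xi_0=\xi/(3n+3)$ from the jumps of this rounding. Each coordinate spoils at most one shift, so some shift is clean.

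From the binary digits of the $k_i$, compute the list of Lemma 2 iii), padded with $\mathbb R^n$ to a fixed length, and the matrices $\gamma_VP_V$, $A_V$ of its members. Write each matrix entry as a difference of two binary expansions. This polynomial-time computation is carried out by a Boolean circuit, constructible in polynomial time, with output bits $\chi_1,\dots,\chi_m$. By (7),
$$F(r,Z)=f\Big(\sum_{k=1}^m\chi_kE_k(r,Z)\Big).$$
Here the $E_k$ are fixed linear maps, and $f\ge0$ is the maximum of $\varphi(\cdot)+\nu\|\cdot\|_\infty$ over the positions in the list. The function $f$ is 2-Lipschitz for the $\ell_1$ norm. By De Morgan's laws, we may compute all $\chi_k$ and $1-\chi_k$ from the digits and their negations, using only binary AND and OR gates. Let $d$ be the depth of this circuit.

*Signals.* For each shift we attach a convex function of $r$, called its signal, to every wire. An input wire is true when $r_i$ lies in a periodic union of intervals. Shorten these intervals by $\xi_0$ at both ends and take the function of Lemma 3. (The shortened set meets $[-1,1]$, because $2/\xi$ and $2/\xi-1$ differ in every digit.) At an OR gate take the maximum of the two signals, and at an AND gate take their average.

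Put $\gamma=2^{-d}\xi_0^2/8$. For $\delta\le\gamma$, induction on the depth shows that:

- every signal is at most $1+\delta$;
- a false wire has signal at most $1+\delta-2^{-d}\xi_0^2/4\le1-\gamma$;
- for a clean shift, a true wire has signal at least 1.

*Assembly.* Let $\psi^1_{jk}$ and $\psi^0_{jk}$ be the signals of $\chi_k$ and $1-\chi_k$ for shift $j$. Put $\Psi_j=\frac1m\sum_k\max\{\psi^1_{jk},\psi^0_{jk}\}$, $\Psi=\max_j\Psi_j$, and
$$G_j(r,Z)=\min_{y_1,\dots,y_m}\ \frac1m\sum_k\max\big\{\psi^1_{jk}(r)+2\mu m\|y_k-E_k(r,Z)\|_1,\ \psi^0_{jk}(r)+2\mu m\|y_k\|_1\big\}+\mu f\Big(\sum_ky_k\Big).$$
These expressions and all gates are non-decreasing in the signals. One variable per wire therefore gives LP descriptions of polynomial size. Clearly $1\le\Psi(r)\le1+\delta$.

Choose a moderate $\mu\le\min\{\tau^2/100,\gamma/(4m)\}$ such that $2\mu m\|E_k(r,Z)\|_1\le\gamma/2$ on the region considered. Let $t_k$ be the signal of the true wire among $\chi_k$ and $1-\chi_k$. The Lipschitz property of $f$ gives the lower bound below, and the choice $y_k=\chi_kE_k(r,Z)$ gives the upper bound:
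$$\frac1m\sum_kt_k\ \le\ G_j-\mu F\ \le\ \frac1m\sum_k\max\{t_k,1-\gamma/2\}.$$
The same two bounds hold for $\Psi_j$. If all $t_k\ge1-\gamma/2$, as for a clean shift, then $G_j-\mu F=\Psi_j$. Otherwise both quantities are at most $1+\delta-\gamma/(2m)<1$, and so are below those of a clean shift. Hence $\max_jG_j=G$ whenever $\|Z\|_\infty\le4R\|r\|$.

Finally, put $\hat G=\max\{G_0,\dots,G_n,\|Z\|_\infty/R\}$. If $\|Z\|_\infty\le R\|r\|$, the last term is at most $G$. If $\|Z\|_\infty\ge4R\|r\|$, then $G\le2\|r\|+\|Z\|_\infty/(2R)\le\|Z\|_\infty/R$. ∎

#### 5.3.3 The penalty

Let $\Delta\ge1$ be a moderate bound on the minors of the matrix obtained by stacking all $\pm A_V$, and put $K_1=np^2\Delta/\nu$. Choose, in this order, the moderate numbers
$$\theta=\frac{\mu}{7K_1},\qquad c_0=\frac{\kappa\theta^{n+1}}{4D},\qquad\delta\le\mu\ \text{ a power of two with }4\sqrt\delta\le c_0.$$
A subgradient $g$ of $\Psi$ at $r\ne0$ has $\|g\|\le1+\delta$ and $g'r=\Psi(r)\ge\|r\|$. Hence
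$$\big\|g-r/\|r\|\big\|\le2\sqrt\delta. \tag{8}$$
Moreover $G(r,Z)\ge\|r\|$, and $G$ is 2-Lipschitz in $r$. Since $\delta,\mu,\theta\le\tau^2/100$,
$$\sum_{s=t}^n\theta^sG(r,0)+\theta^{n+1}\|r\|\le(1+\tau^2/10)\,\theta^t\|r\|\qquad(0\le t\le n). \tag{9}$$

Given $b\in\mathbb R^p$, introduce variables $z_{st}\in\mathbb R^p$ for $0\le s\le t\le n-1$, and set
$$b_0=b,\qquad b_{t+1}=b_t-\sum_{s\le t}z_{st},\qquad r_t=Xb_t.$$
Let $Z_s$ have columns $z_{st}$ for $t\ge s$, padded with zeros, and let $Z_n=0$. Define $\mathrm{pen}_0(b)$ as the minimum over the $z_{st}$ of
$$J=\sum_{t=0}^n\theta^tG(r_t,Z_t)+\kappa\sum_{t=0}^{n-1}\theta^{t+1}\sum_{s\le t}\|z_{st}\|_1+\kappa\theta^{n+1}\|b_n\|_1.$$
The minimum is attained, because $J$ is coercive in these variables. Fix a minimizer.

**Step 1: $\|Z_s\|_\infty\le R\|r_s\|$ for all $s$.** For $t<n$, set to zero all $z_{st'}$ with $t'\ge t$. No term $G(r_s,Z_s)$ with $s\le t$ increases. The last term of $J$ increases by at most half the cost of the deleted variables. Minimality and (9) thus give
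$$\|r_{t+1}\|+\frac\kappa2\sum_{s\le t}\|z_{st}\|_1\le2\|r_t\|,$$
and the claim follows.

By Lemma 4, replacing $G$ by $\hat G$ leaves the minimum unchanged. So $\mathrm{pen}_0$ is a polyhedral gauge with an LP description constructible in polynomial time.

**Step 2: $F(r_s,Z_s)=F(r_s,0)$ for all $s$.** Let $v\ge0$ be the difference of the two sides. Apply (F3) to each column of $Z_s$ and to the system
$$\nu\|A_Vz\|_\infty\le F(r_s,0)-s_V(r_s),\qquad V\in\mathcal V,$$
which is solved by $z=0$. It removes the difference through a change of $Z_s$ of total $\ell_1$ norm at most $K_1v$. This change leaves $b_0,\dots,b_s$ fixed and saves $\theta^s\mu v$. It raises the other terms by at most $6\theta^{s+1}K_1v$. Hence $v=0$.

Now fix $T\in\mathcal T$, and write $W=XT$ and $\Pi=\Pi_T$. Call the index $s$ *near* if $\mathrm{dist}(r_s,W)<\tau\|r_s\|$. For such $s$, let $V$ maximize $s_V(r_s)$. By (5) and Lemma 2, $V\subset W$. Step 2 gives $A_VZ_s=0$, so (6) shows that
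$$z_{st}\in T\qquad\text{whenever $s$ is near.} \tag{10}$$

**Step 3: some index in $\{0,\dots,n\}$ is not near.** Suppose that all are near, and take $s<t$. Let $V$ be the smallest subspace relevant at $r_s$, put $v=P_Vr_s$, and let $h\in T$ satisfy $Xh=v$. By Lemma 2 and (6), $A_Uh=0$ for every $U$ relevant at $r_s$.

Add $\alpha h$ to $z_{s,t-1}$ and, if $t<n$, subtract it from $z_{st}$. Among $b_0,\dots,b_n$, only $b_t$ changes. By (7), $F(r_s,Z_s)$ is unchanged for small $|\alpha|$. So $J$ changes by at most
$$\theta^t\big[\Psi(r_t-\alpha v)-\Psi(r_t)+(2\mu+2\kappa D)\,|\alpha|\,\|v\|\big].$$
Minimality for both signs of $\alpha$, together with (8), gives
$$|r_t'v|\le(2\sqrt\delta+2\mu+2\kappa D)\|r_t\|\|v\|\le\|r_t\|\|v\|/(40n).$$
As $\|v-r_s\|\le\|r_s\|/(100n)$, we obtain $|r_s'r_t|<\|r_s\|\|r_t\|/n$. The $n+1$ unit vectors $r_s/\|r_s\|$ thus have a strictly diagonally dominant Gram matrix. They are then linearly independent in $\mathbb R^n$, which is impossible.

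**Step 4: the inequality (2).** Let $t$ be the first index that is not near, and put $e=b-\Pi b$. By (10), for all $s\le t$,
$$b_s-\Pi b_s=e,\qquad r_s-P_Wr_s=Xe.$$
To bound $\mathrm{pen}_0(\Pi b)$, keep the variables $z_{st'}$ with $t'<t$ and set the others to zero. The successive vectors become $\Pi b_0,\dots,\Pi b_t$, and then stay equal to $\Pi b_t$.

For $s<t$ we have $\|Z_s\|_\infty\le2R\|P_Wr_s\|$. By (7) and Lemma 2, $F(P_Wr_s,Z_s)$ is attained at some $V\subset W$, for which $s_V(P_Wr_s)=s_V(r_s)$. So $F(P_Wr_s,Z_s)\le F(r_s,Z_s)$. By (8) at $P_Wr_s$, we also have $\Psi(P_Wr_s)\le\Psi(r_s)+2\sqrt\delta\|e\|$. The terms $\theta^sG$ with $s<t$ therefore increase in total by at most $4\sqrt\delta\|e\|\le c_0\|e\|$.

The costs of the kept variables do not change. By (9), and because $\kappa\|\Pi b_t\|_1\le\|P_Wr_t\|$, the remaining new terms sum to at most
$$(1+\tau^2/10)\,\theta^t\|P_Wr_t\|\le\theta^t\|r_t\|.$$
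The inequality holds because $t$ is not near. The remaining old terms sum to at least $\theta^t\|r_t\|+\kappa\theta^{n+1}\|b_t\|_1$. Finally $\|e\|=\|b_t-\Pi b_t\|\le2D\|b_t\|_1$, so $\kappa\theta^{n+1}\|b_t\|_1\ge2c_0\|e\|$. Altogether,
$$\mathrm{pen}_0(b)\ge\mathrm{pen}_0(\Pi b)+c_0\|b-\Pi b\|.$$

Since $\kappa\theta^{n+1}\|b\|_1\le\mathrm{pen}_0(b)\le3p\|b\|$, the function $\mathrm{pen}^*(b)=(\mathrm{pen}_0(b)+\mathrm{pen}_0(-b))/(6p)$ is an adapted norm with $c_*=c_0/(3p)$. ∎

### 5.4 Proof of Proposition 1

Let $a_1,\dots,a_m$ be unit normals of the hyperplanes. Some coordinate $j$ has $\sum_i|a_{ij}|\ge m/n$. Take a line parallel to the basis vector $e_j$ that meets the hyperplanes with $a_{ij}\neq0$ at distinct points. At the $i$-th such point $u$, (2) and convexity give
$$\mathrm{pen}^*(u+se_j)+\mathrm{pen}^*(u-se_j)\ge2\,\mathrm{pen}^*(u)+2c_*s|a_{ij}|\qquad(s>0).$$
So the slope of $\mathrm{pen}^*$ along the line jumps there by at least $2c_*|a_{ij}|$. The slope is non-decreasing and lies in $[-1,1]$, whence $c_*m/n\le1$. ∎

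### 5.5 Proof of Theorem 3

For $u\in\mathrm{col}(X)$, let $b(u)$ minimize pen on $\{b:Xb=u\}$. Its pattern is accessible, so some $X'z$ lies in $\partial_{\mathrm{pen}}(b(u))$. All minimizers on this set then belong to $S_{X,\mathrm{pen}}(u+z)$. By uniform uniqueness, $b(u)$ is unique. Thus $\beta$ has an accessible pattern exactly when $\beta=b(X\beta)$.

For such $\beta$, nearby points of $T_\beta$ are also accessible, so $X$ is injective on $T_\beta$. Choose $L$ with $\|h\|\le L\|Xh\|$ on these finitely many subspaces. The closures of the accessible pattern classes are polyhedral cones of accessible vectors. Their images cover $\mathrm{col}(X)$, and $b(\cdot)$ is linear on each image. So $b(\cdot)$ is $L$-Lipschitz. Enlarge $L$ so that $f=\mathrm{pen}\circ b$ is $L$-Lipschitz too.

By Lemma 1, take a polyhedral norm $N$ adapted to $I_n$ and the spaces $XT_\beta$, with constant $c_*$. Put $\eta=c_*/(2L)$, $c=c_*/2$ and $C=2L$. For $y=X\beta+\varepsilon$, the minimizer of (1) with penalty $\mathrm{pen}^*$ is $\hat\beta=b(\hat u)$, where $\hat u$ is the unique minimizer on $\mathrm{col}(X)$ of
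$$\tfrac12\|y-u\|^2+\lambda N(u)+\lambda\eta f(u).$$
This proves uniqueness and the necessary condition.

Now assume the hypotheses of the sufficient condition. Let $W=XT_\beta$ and $w=\hat u-P_W\hat u$. Projecting $\hat u$ onto $W$ changes the last criterion by at most
$$(\|\varepsilon\|+\lambda\eta L-\lambda c_*)\|w\|-\tfrac12\|w\|^2\le-\tfrac12\|w\|^2.$$
So $w=0$, and $\hat u=X\gamma$ for some $\gamma\in T_\beta$. The optimality condition gives $\|\hat u-X\beta\|\le\|\varepsilon\|+\lambda(1+\eta L)\le2\lambda$. Hence $\|\gamma-\beta\|\le C\lambda<\mathrm{gap}(\beta)$, and $\gamma$ has the pattern of $\beta$. In particular it is accessible, so $\gamma=b(\hat u)=\hat\beta$.

For $B$-bit data, $T_\beta$ is defined by differences of the $u_i$. By Cramer's rule, $L$ can be taken moderate and every $XT_\beta$ is a $B'$-bit subspace with $B'$ polynomial, both bounds depending only on $n,p,B$. Take $N$ from Theorem 2, applied to $I_n$ and all $B'$-bit subspaces. ∎

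### 5.6 Proofs of Theorem 4 and Corollary 1

In this section, $\lesssim$ hides moderate factors that depend only on $p$ and $B$, and not on $M$. We take for $M$ a sufficiently large moderate power of $2^6$. Write $\Phi=(j^{\,i-1})\in\mathbb Z^{2k\times p}$. Any $2k$ of its columns have an inverse of norm $\lesssim1$. The next lemma is a stable form of Prony's method with erasures.

**Lemma 5.** *Let $w$ be supported on $E\cup S$, where $E,S$ are disjoint and $|E|+2|S|\le2k$. From $E$ and a rational $v$ with $\|v-\Phi w\|\le\eta$, one can compute in polynomial time $\hat w$ with $\|\hat w-w\|\lesssim\eta$.*

*Proof.* Put $m=\lfloor k-|E|/2\rfloor\ge|S|$ and $Q_E(t)=\prod_{j\in E}(t-j)$. For a polynomial $Q$ of degree below $2k$, let $\ell(Q)$ be the inner product of its coefficients with $v$. It approximates $\sum_jw_jQ(j)$.

By linear programming, minimize $\max_{0\le i<m}|\ell(t^iQ_EQ)|$ over the polynomials $Q$ of degree at most $m$ with coefficients in $[-1,1]$, one of them equal to 1. (If $m=0$, take $Q=1$.) A multiple of $\prod_{j\in S}(t-j)$ shows that the minimum is $\lesssim\eta$. Inverting the Vandermonde system on $S$ shows that the minimizer has $|w_jQ(j)|\lesssim\eta$ for $j\in S$.

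Let $S'$ consist of $m$ indices with the smallest $|Q(j)|$. For $j\notin S'$, interpolation on $S'\cup\{j\}$ gives $|Q(j)|\gtrsim1$. So $|w_j|\lesssim\eta$ outside $E\cup S'$, and least squares on $E\cup S'$ gives $\hat w$. ∎

*Proof of Theorem 4.* Let $\beta\in T\in\mathcal T$ be rational, and put $x_j=M^{-j}\beta_j$ and $u=X\beta=\Phi x$. Call $j$ a *pivot* if, on $T$, coordinate $j$ is not a linear combination of the earlier coordinates. There are at most $k$ pivots. Cramer's rule gives two facts.

(a) If $j$ is not a pivot, some integer vector $a\perp T$ is supported on $[j]$ and has $a_j\ne0$ and $\|a\|\lesssim1$.

(b) Any $k+1$ integer linear forms of norm $\lesssim1$ satisfy on $T$ a non-trivial integer relation with coefficients $\lesssim1$. So, if their values at $\beta$ are non-null, two of the absolute values are within a factor $\lesssim1$ of each other.

Suppose that we know $\zeta$ and $\tilde x$ with $\|\tilde x-x\|_\infty\le\zeta$. We show how to halve $\zeta$. Put $\tilde\beta_j=M^j\tilde x_j$ and $\zeta_j=M^j\zeta$. Define the norms $|a|_j^2=\|a\|^2+(a'\tilde\beta)^2/\zeta_j^2$, and identify $\mathbb Z^j$ with the integer vectors supported on $[j]$.

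*Approximate relations.* Reduce $\mathbb Z^j$ for $|\cdot|_j$. If $j$ is not a pivot, the vector in (a) has $|a|_j\lesssim1$. By (F2), some basis vector $a^{(j)}$ then has $a^{(j)}_j\ne0$ and $|a^{(j)}|_j\le R_1$, for a known $R_1\lesssim1$. Let $I$ be the set of $j$ for which there is no such basis vector. It consists of pivots. Define
$$w_j=x_j-\tilde x_j\quad(j\in I),\qquad w_j=M^{-j}\,\beta'a^{(j)}/a^{(j)}_j\quad(j\notin I).$$
Then $\|w\|\lesssim\zeta$. Also $w=Lx-\tilde x_I$, where $\tilde x_I$ is $\tilde x$ set to zero outside $I$, and $L$ is a known triangular matrix with $\|L-I_p\|\lesssim1/M$. So the known vector $v=u-\Phi L^{-1}\tilde x_I$ satisfies $\|v-\Phi w\|\lesssim\zeta/M$.

*Locating the errors.* Call $j\notin I$ *large* if $|w_j|>\zeta M^{-1/2}$. Suppose that $j$ is large and is not a pivot, and take $a$ from (a). Then $\bar a=a_ja^{(j)}-a^{(j)}_ja$ lies in $\mathbb Z^{j-1}$, and
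$$|\bar a|_j\lesssim1,\qquad|\bar a'\beta|>\zeta_jM^{-1/2},\qquad|\bar a'(\beta-\tilde\beta)|\lesssim\zeta_j/M.$$
Reduce $\mathbb Z^{j-1}$ for $|\cdot|_j$ and expand $\bar a$ in the reduced basis. By (F2), some basis vector $d$ satisfies
$$|d|_j\le R_2\quad\text{and}\quad|d'\tilde\beta|\ge2\zeta_jM^{-2/3}, \tag{11}$$
for a known $R_2\lesssim1$. Let $I'$ be the computable set of all $j$ for which (11) holds for some basis vector. Let $S$ be the set of large indices outside $I'$. We have shown that $S$ consists of pivots, so
$$|I|+|S|\le k.$$

Each $j\in I'\cup S$ has an integer form of norm $\lesssim1$ whose absolute value at $\beta$ is at least $\zeta_jM^{-2/3}$ and is $\lesssim\zeta_j$. For distinct $j$, these values differ by a factor $\gtrsim M^{1/3}$. By (b),
$$|I'|+|S|\le k.$$

*Correction.* The set $E=I\cup I'$ therefore satisfies $|E|+2|S|\le2k$. Outside $E\cup S$ we have $|w_j|\le\zeta M^{-1/2}$. Lemma 5, applied to the restriction of $w$ to $E\cup S$, determines $w$ within $\lesssim\zeta M^{-1/2}$. It thus determines $x=L^{-1}(w+\tilde x_I)$ within $\zeta/4$. Rounding to multiples of $\zeta/4$ completes the step and keeps the bit length under control.

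Start from $\tilde x=0$ and a large $\zeta$. The iteration uses only $u$ and converges to $x$, so $u$ has just one rational preimage in $\Sigma$. As the subspaces are rational, $X$ is injective on $\Sigma$. By Cramer's rule, the bit length of $x$ is then polynomial in $p$, $B$ and that of $u$. This provides an initial $\zeta$, and after polynomially many steps continued fractions give $x$ exactly. ∎

*Proof of Corollary 1.* The model subspaces of $B$-bit gauges are $(2B+1)$-bit subspaces. Apply Theorems 4, 2 and 1 to this family. They give $\hat\beta\in T_\beta$ and $\|\hat\beta-\beta\|\le C\lambda<\mathrm{gap}(\beta)$.

With fewer than $2k$ rows, $\ker X$ contains a non-null vector with at most $2k$ non-null components. Splitting it gives two $k$-sparse vectors with different signs and the same image. Their gaps can be made arbitrarily large by scaling, and no estimator distinguishes them. ∎

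## References

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

A. E. Black, C. Hertrich, S. Kober, and G. Loho. Two linear programs are better than one. arXiv:2610.15909, 2026.

Y. Bogomolov, S. Fiorini, A. Maksimenko, and K. Pashkovich. Small extended formulations for cyclic polytopes. *Discrete & Computational Geometry*, 53, 2015.

M. A. Forbes and A. Shpilka. On identity testing of tensors, low-rank recovery and compressed sensing. arXiv:1111.0663, 2011.

S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *Journal of Complexity*, 26:629–640, 2010.

A. Frank and É. Tardos. An application of simultaneous diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.

D. Gamarnik, E. C. Kızıldağ, and I. Zadik. Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. arXiv:1910.10890, 2019.

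P. Graczyk, U. Schneider, T. Skalski, and P. Tardivel. A unified framework for pattern recovery in penalized and thresholded estimation and its geometry. arXiv:2307.10158, 2023.

D. R. Grayson. Reduction theory using semistability. *Commentarii Mathematici Helvetici*, 59:600–634, 1984.

C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516, 2019.

I. Hejný, J. Wallin, M. Bogdan, and M. Kos. Unveiling low-dimensional patterns induced by convex non-differentiable regularizers. arXiv:2405.07677, 2024.

A. B. Hempel, P. J. Goulart, and J. Lygeros. Every continuous piecewise affine function can be obtained by solving a parametric linear program. In *European Control Conference*, 2013.

C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

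P. Hrubeš. On ε-sensitive monotone computations. *Computational Complexity*, 29, 2020.

J. Jia and K. Rohe. Preconditioning to comply with the irrepresentable condition. arXiv:1208.5584, 2012.

V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. In *Integer Programming and Combinatorial Optimization*, 2011.

A. K. Lenstra, H. W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261:515–534, 1982.

P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. *Annals of Statistics*, 45:2455–2482, 2017.

A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

P. Tardivel and M. Bogdan. On the sign recovery by LASSO, thresholded LASSO and thresholded basis pursuit denoising. arXiv:1812.05723, 2018.

P. Tardivel, T. Skalski, P. Graczyk, and U. Schneider. The geometry of model recovery by penalized and thresholded estimators. Preprint, 2021.

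Y. Traonmilin, R. Gribonval, and S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540, 2021.

S. Vaiter, M. Golbabaee, J. Fadili, and G. Peyré. Model selection with low complexity priors. *Information and Inference*, 4:230–287, 2015.

*Virtual extended formulations from efficient optimization.* arXiv:2612.21167, 2026.

M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55:2183–2202, 2009.

P. Zhao and B. Yu. On model selection consistency of Lasso. *Journal of Machine Learning Research*, 7:2541–2563, 2006.

H. Zou. The adaptive Lasso and its oracle properties. *Journal of the American Statistical Association*, 101:1418–1429, 2006.
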